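\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=0.8in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mb}{\mathbf}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Gr}{Gr}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[Individual components of Oja's online PCA]{Individual components of Oja's online PCA at equilibrium: a sharp transition for Gaussian-type data with a smooth spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately Oja's orthonormalized algorithm learns each single principal component in $\R^n$, in the long time limit and with a learning rate that does not decay. The data are either Gaussian conditioned on their length, with a constant rate, or Gaussian, with a length correction in the rate. Let $\kappa_j$ be the mean squared error of the $j$th component predicted by linearizing at the eigenbasis. We prove that the squared overlap with the $j$th eigenvector is $\max\{0,1-\kappa_j\}$, up to an explicit error bound that holds for every dimension, spectrum and index. For a smooth, strictly decreasing spectrum, this gives a sharp transition in the bulk at an effective learning rate of order $1/(n\log n)$, with an explicit constant. At $\kappa>1$ times the critical rate, single eigenvectors are lost, and a block of $n^u$ adjacent eigenvectors is partly recovered exactly when $u>1-1/\kappa$. The proof has three steps. First, each leading subspace is a reversible Markov chain. Second, its invariant measure satisfies a moment identity and a one-sided Gaussian comparison. Finally, these two facts, applied to two nested subspaces, determine the overlap.
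\end{abstract}
\maketitle

\section{Introduction}

Online principal component analysis (PCA) estimates the eigenvectors of a covariance matrix $\mb A=\E[\mb x\mb x^T]$ from independent samples $\mb x(1),\mb x(2),\dots\in\R^n$, each of which is used once. The stochastic gradient ascent (SGA) method of Oja and Karhunen \cite{OK}, in its orthonormalized form, is
\begin{align}\label{eq:SGA}
\mb W(k)=\mathrm{GS}\big[(\mb I+\eta_k\mb x(k)\mb x(k)^T)\mb W(k-1)\big],\qquad \mb W(0)\in O(n).
\end{align}
Here $\mathrm{GS}$ is the Gram--Schmidt procedure and $\eta_k$ is the learning rate. The $j$th column $\mb w_j(k)$ is meant to approach $\pm\mb e_j$, where $\mb e_j$ is the $j$th eigenvector. This is what distinguishes SGA from methods that only find a principal subspace.

If $\eta_k$ stays near a constant $\eta$, the iterates fluctuate forever. For fixed $n$ and $\eta\to0$, the fluctuations are described by an Ornstein--Uhlenbeck process \cite{DA,LWLZ}. In the eigenbasis, it gives $\mb w_j\cdot\mb e_l$ the stationary variance
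\begin{align}\label{eq:OU}
\sigma_{jl}=\frac{\eta\,\E[x_j^2x_l^2]}{2|A_{jj}-A_{ll}|},\qquad l\ne j.
\end{align}
Thus linearization predicts
\begin{align}\label{eq:pred}
(\mb w_j\cdot\mb e_j)^2\approx1-\kappa_j,\qquad \kappa_j:=\sum_{l\neq j}\sigma_{jl}.
\end{align}
The derivation of \eqref{eq:pred} assumes that $\mb W$ is close to the eigenbasis. It says nothing when $n$ is large and $\kappa_j$ is of order one. In that regime $\mb w_j$ is orthogonalized against many earlier columns, all of which may have errors of order one.

The goal of this paper is to find the true overlap in this regime, and hence the largest learning rate at which a given eigenvector is still learned. For two Gaussian-type models, and under an explicit smallness condition on the squares of the $\sigma_{jl}$, we show that \eqref{eq:pred} has no higher order corrections. It remains correct until it reaches zero, and the overlap vanishes from then on.

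We proceed in three steps. First, we show that the span of the first $p$ columns is a reversible Markov chain for each $p$, whose invariant measure is a matrix Bingham law. Second, we derive an identity and an inequality for the moments of this law. Finally, we write $\mb w_j\mb w_j^T$ as the difference of two nested projections and compare the two laws. The last step is the core of the paper. It does not require the joint law of the two projections.

\subsection{Previous results and unsolved problems}

Liu and Liu proved global convergence of the mean flow of SGA in \cite{LL1}. In \cite{LL2} they constructed diffusion approximations on $O(n)$ for the first-order truncation of \eqref{eq:SGA}, and proposed reversibility as the route to the long time behavior. For the SGA drift they treated $n=2$, and showed in an example that the invariant measure concentrates at the eigenbasis as $\eta\to0$. They also stressed that column $j$ does not depend on later columns. Both ideas are the starting point here. Their work leaves open how small $\eta$ must be in dimension $n$, and what happens when it is larger.

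Non-asymptotic upper bounds for several components were proved by Allen-Zhu and Li \cite{AL} and by Huang, Niles-Weed and Ward \cite{HNW}. Such bounds see the spectrum through a variance parameter and a single gap or tolerance. For a bounded spectrum with spacings of order $1/n$, the error scale $\eta\cdot\text{variance}/\text{gap}$ is small only if $\eta\ll n^{-2}$.

Exact high-dimensional formulas are known for finitely many outlying eigenvalues. Wang and Lu \cite{WL} found the steady-state overlap and its transition for one spike; see \cite{WEL} for finite rank and \cite{Dey} for recent work on one component. The closest result to ours is that of Yun and Dudeja \cite[Theorem 1]{YD}, who studied the matrix Bingham law for private PCA. For fixed rank and a gap of order one, they obtained overlaps of the same shape $\max\{0,1-\kappa\}$. The normalizing constant of this law is a spherical integral, whose leading asymptotics are known at finite, sublinear and proportional rank \cite{GH,HK,GZ}. At proportional rank, these asymptotics do not resolve a single eigenvector.

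None of these results determines the accuracy of a component inside the bulk, where the index is proportional to $n$ and the gaps vanish on both sides.

\subsection{Main results}

Let $\mb\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n>0$. We consider two models.
\begin{enumerate}
\item[(S)] The sample $\mb x$ is $N(\mb0,\mb\Lambda)$ conditioned on $|\mb x|=M$, and $\eta_k\equiv\eta_0>0$ is any constant. We call $\eta:=\eta_0/(1+\eta_0M^2/2)$ the effective rate.
\item[(G)] The sample $\mb x$ is $N(\mb0,\mb\Lambda)$. For a given effective rate $\eta>0$, we take $\eta_k=\eta/(1-\eta|\mb x(k)|^2/2)$ if $\eta|\mb x(k)|^2<2$, and $\eta_k=0$ otherwise.
\end{enumerate}

First, in both models, for every $n$, spectrum, rate and initial value, and every simple eigenvalue $\lambda_j$, we prove
\begin{align*}
\limsup_{k\to\infty}\E\Big|(\mb w_j(k)\cdot\mb e_j)^2-(1-\kappa_j)_+\Big|^2\le C\Big(\sum_{l\ne j}\sigma_{jl}^2+\sum_{i<j<l}\sigma_{il}^2\Big)^{1/2}.
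\end{align*}
Here $t_+=\max\{t,0\}$ and $C$ is an absolute constant. If $\kappa_j\le1$, the double sum can be dropped. There is also a version for blocks of adjacent components. See Theorem \ref{thm:main}.

Second, suppose that $\lambda_i=f(i/n)$, where $f\in C^1[0,1]$, $f>0$ and $f'<0$. Let $k\to\infty$ and then $n\to\infty$, with $j/n\to s\in(0,1)$ and $\eta n\log n\to\tau$. Then
\begin{align*}
(\mb w_j\cdot\mb e_j)^2\longrightarrow(1-\kappa)_+,\qquad \kappa=\frac{\tau f(s)^2}{|f'(s)|}.
\end{align*}
So the critical effective rate for the $j$th eigenvector is
\begin{align*}
\eta_c=\frac{|f'(s)|}{f(s)^2}\cdot\frac1{n\log n}.
\end{align*}
It exceeds the scale $n^{-2}$ above by a factor of order $n/\log n$. The logarithm appears because every dyadic range of $|l-j|$ contributes equally to $\kappa_j$. Moreover, all $n$ eigenvectors are recovered simultaneously if and only if $\tau=0$.

Finally, for the same spectra and $\tau<\infty$, we find the resolution that survives above the critical rate. Take $n^u$ adjacent columns near position $sn$, with $0<u<1$, and the corresponding eigenvectors. All but a vanishing fraction of the principal angles $\theta$ between the two spans satisfy
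\begin{align*}
\cos^2\theta\longrightarrow\big(1-(1-u)\kappa\big)_+.
\end{align*}
For $\kappa>1$, this is positive exactly when $u>1-1/\kappa$. See Theorem \ref{thm:transition}. In Section \ref{sec:ext} we extend both theorems to the diffusion approximation of \cite{LL2} with isotropic noise.

All of these results take $k\to\infty$ first, and we do not estimate how the relaxation time depends on $n$. They do not cover general data, Gaussian data with an uncorrected constant rate, or the truncated form of \eqref{eq:SGA}.

\section{Preliminaries}

\subsection{Notations and assumptions}

In Sections \ref{sec:eq}--\ref{sec:transition} we assume (S) or (G). In both models the law of $\mb x$ has density proportional to $\exp(-\mb x^T\mb\Lambda^{-1}\mb x/2)$ with respect to an $O(n)$-invariant measure, and
\begin{align}\label{eq:rate}
\frac1{\eta_k}+\frac{|\mb x(k)|^2}2=\frac1\eta\qquad\text{whenever }\eta_k\ne0.
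\end{align}
We set
\begin{align}\label{eq:sigma}
h_i:=-\frac1{\eta\lambda_i},\qquad \mb H:=\diag(h_1,\dots,h_n),\qquad
\sigma_{il}:=\frac1{2|h_i-h_l|}=\frac{\eta\lambda_i\lambda_l}{2|\lambda_i-\lambda_l|}\in(0,\infty].
\end{align}
Thus $h_1\ge\dots\ge h_n$. By symmetry, $\mb A=\E[\mb x\mb x^T]$ is diagonal. Integrating by parts along rotations of the $(i,l)$ plane gives
\[
A_{ii}-A_{ll}=(\lambda_l^{-1}-\lambda_i^{-1})\E[x_i^2x_l^2].
\]
Hence in both models the canonical basis $\mb e_1,\dots,\mb e_n$ is an ordered eigenbasis of $\mb A$, and \eqref{eq:sigma} agrees with \eqref{eq:OU}.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The Grassmannian $\Gr(p,n)$ is the set of orthogonal projections of rank $p$, and $\dd\mb P$ is its invariant probability measure. For $I\subset\{1,\dots,n\}$, define
\begin{align*}
\mb E_I:=\sum_{l\in I}\mb e_l\mb e_l^T,\qquad \mb P_I(k):=\sum_{l\in I}\mb w_l(k)\mb w_l(k)^T,\qquad \mb P_p(k):=\mb P_{\{1,\dots,p\}}(k).
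\end{align*}
The matrix Bingham law on $\Gr(p,n)$ is
\begin{align}\label{eq:pi}
\pi_p(\dd\mb P)\propto e^{\tr(\mb H\mb P)}\,\dd\mb P.
\end{align}
For $p=0$ and $p=n$ it is a point mass.

\subsection{Quoted results}

We use three known facts.
\begin{enumerate}[(F1)]
\item (Eaton \cite[Chapter 7]{Eaton}.) If $r+p\le n$, an $r\times p$ block $\mb Z$ of a Haar matrix in $O(n)$ has density proportional to $\det(\mb I-\mb Z^T\mb Z)^{(n-r-p-1)/2}$ on $\{\|\mb Z\|<1\}$.
\item (Pr\'ekopa \cite{Prekopa}.) A marginal of a log-concave function is log-concave.
\item (Royen \cite{Royen}.) If $\gamma$ is a centered Gaussian measure and $K,K'$ are convex sets symmetric about the origin, then $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$.
\end{enumerate}
Two technical proofs are postponed to Section \ref{sec:appendix}.

\section{The equilibrium of the leading subspaces}\label{sec:eq}

\subsection{Reversibility}

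Gram--Schmidt preserves the span of the first $p$ columns. Therefore
\[
\ran\mb P_p(k)=(\mb I+\eta_k\mb x(k)\mb x(k)^T)\ran\mb P_p(k-1),
\]
and $\mb P_p(k)$ is a Markov chain on $\Gr(p,n)$. We verify detailed balance with a measure-preserving involution, a standard device in Markov chain Monte Carlo \cite{Tierney}.

\begin{lemma}[reversibility]\label{lem:rev}
For every $p$, the chain $\mb P_p(k)$ is reversible with respect to $\pi_p$. From every initial value, its law converges to $\pi_p$ in total variation.
\end{lemma}

\begin{proof}
Let $\mb P'$ be the update of $\mb P$ by a sample $\mb x$ with learning rate $g$. If $g=0$ or $\mb P\mb x\in\{\mb0,\mb x\}$, then $\mb P'=\mb P$, and we put $\mb R=\mb I$. Otherwise let
\[
\mb u=\frac{\mb P\mb x}{|\mb P\mb x|},\qquad \mb u'=\frac{\mb u+g(\mb x\cdot\mb u)\mb x}{|\mb u+g(\mb x\cdot\mb u)\mb x|}.
\]
Vectors in $\ran\mb P\cap\mb u^\perp$ are orthogonal to $\mb x$ and are not moved. So $\mb P'=\mb P-\mb u\mb u^T+\mb u'\mb u'^T$. Let $\mb R$ be the hyperplane reflection that exchanges $\mb u$ and $\mb u'$. In all cases $\mb P'=\mb R\mb P\mb R$. Define
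\[
T(\mb P,\mb x):=(\mb R\mb P\mb R,\mb R\mb x)=(\mb P',\mb x').
\]

We claim that
\begin{align}\label{eq:conserve}
\mb P'+\frac\eta2\mb x'\mb x'^T=\mb P+\frac\eta2\mb x\mb x^T.
\end{align}
This is clear if $\mb R=\mb I$. Otherwise, in the plane of $\mb u$ and $\mb x$, let $\mb u,\mb u',\mb x$ have polar angles $0,\psi,\phi$, where $0<\psi<\phi<\pi/2$. Then $\mb x'$ has angle $\psi-\phi$, and
\[
\mb P'-\mb P=\sin\psi\;\mb S,\qquad \mb x\mb x^T-\mb x'\mb x'^T=|\mb x|^2\sin(2\phi-\psi)\,\mb S,\qquad
\mb S=\begin{pmatrix}-\sin\psi&\cos\psi\\ \cos\psi&\sin\psi\end{pmatrix}.
\]
Since $\cot\psi=(1+g|\mb x|^2\cos^2\phi)/(g|\mb x|^2\sin\phi\cos\phi)$, \eqref{eq:rate} gives
\[
\frac{|\mb x|^2\sin(2\phi-\psi)}{\sin\psi}=|\mb x|^2(\sin2\phi\cot\psi-\cos2\phi)=\frac2g+|\mb x|^2=\frac2\eta.
\]
This proves \eqref{eq:conserve}.

Let $O(n)$ act on $z=(\mb P,\mb x)$ by $\mb Oz=(\mb O\mb P\mb O^T,\mb O\mb x)$. Then $\mb R(\mb Oz)=\mb O\mb R(z)\mb O^T$. Hence $T$ commutes with the action, and $\mb R(Tz)=\mb R(z)$, so $T$ is an involution. For every $\sigma$-finite invariant measure $\mu$ and every $F\ge0$, averaging over Haar measure yields
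\[
\int F(Tz)\,\mu(\dd z)=\iint F(\mb O\mb R(z)z)\,\dd\mb O\,\mu(\dd z)=\iint F(\mb Oz)\,\dd\mb O\,\mu(\dd z)=\int F\,\dd\mu.
\]
If $\mb P\sim\pi_p$ is independent of $\mb x$, the pair has density proportional to
\[
\exp\Big(-\frac1\eta\tr\Big[\mb\Lambda^{-1}\Big(\mb P+\frac\eta2\mb x\mb x^T\Big)\Big]\Big)
\]
with respect to such a measure. By \eqref{eq:conserve}, $T$ preserves its law. Thus $(\mb P,\mb P')$ and $(\mb P',\mb P)$ have the same law, which is reversibility. The convergence is proved in Section \ref{sec:appendix}.
\end{proof}

\subsection{A moment identity}

\begin{lemma}\label{lem:moment}
Let $\mb P\sim\pi_p$ and $m_i=\E P_{ii}$. Then for $i\ne l$,
\begin{align}\label{eq:moment}
m_i-m_l=2(h_i-h_l)\,\E P_{il}^2.
\end{align}
In particular, $m_1\ge\dots\ge m_n$, and $\E P_{il}^2=\sigma_{il}|m_i-m_l|$ whenever $\sigma_{il}<\infty$.
\end{lemma}

\begin{proof}
Let $\mb\Omega_{il}=\mb e_i\mb e_l^T-\mb e_l\mb e_i^T$, and let $D_{il}$ be the derivative along the flow $\mb P\mapsto e^{t\mb\Omega_{il}}\mb Pe^{-t\mb\Omega_{il}}$. Then
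\[
D_{il}P_{il}=P_{ll}-P_{ii},\qquad D_{il}\tr(\mb H\mb P)=2(h_i-h_l)P_{il}.
\]
The flow preserves $\dd\mb P$, so $\int D_{il}\big(P_{il}e^{\tr(\mb H\mb P)}\big)\dd\mb P=0$. This is \eqref{eq:moment}.
\end{proof}

\begin{remark}
Summing over $l$ with $\mb P^2=\mb P$ gives Muirhead's differential equations for the normalizing constant of $\pi_p$ \cite{Muirhead}. If the variance of $P_{ii}$ is dropped, they become the quadratic equations of the Richardson--Gaudin models \cite{FESG}. These have many solutions. The inequality in the next lemma is what allows us to select the right value.
\end{remark}

\subsection{Comparison with the linearized law}

The next lemma says that the error of a leading subspace, measured along one eigenvector, is at most its linearized value up to a small term. No closeness to the eigenbasis is assumed.

\begin{lemma}[Gaussian comparison]\label{lem:comp}
Let $\mb P\sim\pi_p$ with $1\le p<n$. If $j\le p$, put $\xi=1-P_{jj}$ and $N=\{p+1,\dots,n\}$. If $j>p$, put $\xi=P_{jj}$ and $N=\{1,\dots,p\}$. Suppose that $\sigma_*:=\max_{l\in N}\sigma_{jl}<\infty$. Then
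\begin{align}
\E\xi&\le\sum_{l\in N}\sigma_{jl}+14\Big(\sum_{l\in N}\sigma_{jl}^2\Big)^{1/2},\label{eq:compmean}\\
\Prob\Big(\xi>2\sum_{l\in N}\sigma_{jl}+t\Big)&\le5e^{-t/(16\sigma_*)},\qquad t>0.\label{eq:comptail}
\end{align}
\end{lemma}

For $p\in\{0,n\}$ we have $\xi=0$, so \eqref{eq:compmean} holds trivially. We reduce Lemma \ref{lem:comp} to the following statement about one vector, which is proved in Section \ref{sec:appendix}.

\begin{lemma}\label{lem:weight}
Let $\gamma$ be a nondegenerate centered Gaussian measure on $\R^r$, and let $Q$ be a positive definite quadratic form. Let $\nu$ be the probability measure proportional to $(1-Q)^{-1/2}\mb1_{\{Q<1\}}\gamma$. Then for every nondecreasing $\varphi\ge0$,
\[
\E_\nu\varphi(|\mb z|^2)\le5\big(\E_\gamma\varphi(|\mb z|^2)^4\big)^{1/4}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Let $\mb Y$ consist of $p$ columns of a Haar matrix, with upper $p\times p$ block $\mb Y_1$ and lower block $\mb Y_2$. Write $\mb Y_1=(\mb Y_1\mb Y_1^T)^{1/2}\mb O$ and put $\mb Z=\mb Y_2\mb O^T$. Multiplying $\mb Y_1$ on the left by an element of $O(p)$ does not change the law of $\mb Y$. So $\mb O$ is independent of $\mb Y_2$, and $\mb Z$ has the law of $\mb Y_2$. This law is given by (F1), with exponent $-1/2$.

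The uniformly distributed projection $\mb P=\mb Y\mb Y^T$ has diagonal blocks $\mb I-\mb Z^T\mb Z$ and $\mb Z\mb Z^T$. Index the rows of $\mb Z$ by $l>p$. After weighting by $e^{\tr(\mb H\mb P)}$, the density of $\mb Z$ is proportional to
\[
\exp\Big(-\sum_{i\le p<l}(h_i-h_l)Z_{li}^2\Big)\det(\mb I-\mb Z\mb Z^T)^{-1/2}\,\mb1_{\{\|\mb Z\|<1\}}.
\]

Suppose that $j\le p$. Let $\mb z$ be column $j$ of $\mb Z$, so that $\xi=|\mb z|^2$, and let $\mb Z'$ contain the other columns. Put $Q(\mb z)=\mb z^T(\mb I-\mb Z'\mb Z'^T)^{-1}\mb z$. Then
\[
\det(\mb I-\mb Z\mb Z^T)=\det(\mb I-\mb Z'\mb Z'^T)(1-Q(\mb z)),
\]
and, given $\|\mb Z'\|<1$, the constraint $\|\mb Z\|<1$ reads $Q(\mb z)<1$. So the conditional law of $\mb z$ given $\mb Z'$ is the measure $\nu$ of Lemma \ref{lem:weight}, with $\gamma=N(\mb0,\diag(\sigma_{jl})_{l\in N})$. If $j>p$, the same holds for row $j$.

Put $S=\sum_{l\in N}\sigma_{jl}$. Then
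\[
\E_\gamma(|\mb z|^2-S)^4=12\Big(\sum_l\sigma_{jl}^2\Big)^2+48\sum_l\sigma_{jl}^4\le60\Big(\sum_l\sigma_{jl}^2\Big)^2.
\]
Since $5\cdot60^{1/4}<14$, the choice $\varphi(y)=(y-S)_+$ gives \eqref{eq:compmean}. Also $\E_\gamma e^{|\mb z|^2/(4\sigma_*)}\le e^{S/(2\sigma_*)}$, so $\gamma(|\mb z|^2>2S+t)\le e^{-t/(4\sigma_*)}$. The choice $\varphi=\mb1_{(2S+t,\infty)}$ gives \eqref{eq:comptail}.
\end{proof}

\section{The accuracy of individual components}\label{sec:main}

Let $I=\{p+1,\dots,q\}$ with $0\le p<q\le n$, and let $j\in I$. Define
\begin{align}\label{eq:params}
\kappa_{j,I}:=\sum_{l\notin I}\sigma_{jl},\qquad \delta_{j,I}^2:=|I|\sum_{l\notin I}\sigma_{jl}^2,\qquad \eps_{j,I}^2:=\delta_{j,I}^2+\sum_{i\le p}\sum_{l>q}\sigma_{il}^2.
\end{align}
For $I=\{j\}$ we have $\kappa_{j,I}=\kappa_j$ and $\mb E_I\mb P_I\mb e_j=(\mb w_j\cdot\mb e_j)^2\mb e_j$.

\begin{theorem}[the overlap formula]\label{thm:main}
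Assume (S) or (G). There is an absolute constant $C$ such that the following hold for all $n$, $\mb\Lambda$, $\eta$ and $\mb W(0)$.
\begin{enumerate}[(i)]
\item For every interval $I$ and every $j\in I$,
\begin{align}\label{eq:main}
\limsup_{k\to\infty}\E\big|\mb E_I\mb P_I(k)\mb e_j-(1-\kappa_{j,I})_+\mb e_j\big|^2\le C\eps_{j,I}.
\end{align}
If $\kappa_{j,I}\le1$, then \eqref{eq:main} holds with $\delta_{j,I}$ in place of $\eps_{j,I}$.
\item If $\lambda_j$ is simple, then
\[
\lim_{k\to\infty}\E(\mb w_j(k)\cdot\mb e_j)^2\le\frac32\Big(\sum_{l\ne j}\min\{\sigma_{jl},1\}\Big)^{-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We drop the subscripts in \eqref{eq:params} and may assume $\delta<\infty$. Put
\[
U=\{1,\dots,p\},\qquad D=\{q+1,\dots,n\},\qquad s_i=\sigma_{ij}\ \ (i\in U),\qquad t_l=\sigma_{jl}\ \ (l\in D).
\]
Let $\kappa_U=\sum_Us_i$ and $\kappa_D=\sum_Dt_l$, so that $\kappa=\kappa_U+\kappa_D$. Since $h_i-h_l=(h_i-h_j)+(h_j-h_l)$,
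\begin{align}\label{eq:harm}
\sigma_{il}=\frac{s_it_l}{s_i+t_l},\qquad i\in U,\ l\in D.
\end{align}
Let $m_i=\E_{\pi_q}P_{ii}$, $m_i'=\E_{\pi_p}P_{ii}$ and $d_i=m_i-m_i'$. Because $\mb P_I=\mb P_q-\mb P_p$, Lemma \ref{lem:rev} gives $d_i=\lim_k\E(\mb P_I(k))_{ii}$. Therefore
\begin{align}\label{eq:nest}
0\le d_i\le1,\qquad \sum_id_i=|I|.
\end{align}
Put $a=m_j$, $b=m_j'$ and $J=a-b=d_j$, and
\[
V=\E_{\pi_q}|\mb E_I\mb P\mb e_j-a\mb e_j|^2,\qquad V'=\E_{\pi_p}|\mb E_I\mb P\mb e_j-b\mb e_j|^2.
\]
By Lemma \ref{lem:rev} again, the left side of \eqref{eq:main} is at most
\begin{align}\label{eq:three}
3\Big(V+V'+\big(J-(1-\kappa)_+\big)^2\Big).
\end{align}

\emph{Step 1: two exact identities.} Take expectations in $P_{jj}=\sum_lP_{jl}^2$, and use Lemma \ref{lem:moment} for the terms with $l\notin I$. This gives
\begin{equation}\label{eq:ab}
\begin{aligned}
a(1-a)&=V+\sum_Us_i(m_i-a)+\sum_Dt_l(a-m_l),\\
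b(1-b)&=V'+\sum_Us_i(m_i'-b)+\sum_Dt_l(b-m_l').
\end{aligned}
\end{equation}
All terms on the right are nonnegative. The linearized values of $1-a$ and $b$ are $\kappa_D$ and $\kappa_U$. We denote the deficits by
\[
\alpha:=\kappa_D-(1-a),\qquad \beta:=\kappa_U-b.
\]
By \eqref{eq:compmean} and the definitions,
\begin{align}\label{eq:deficit}
-14\delta\le\alpha\le\kappa_D,\qquad -14\delta\le\beta\le\kappa_U,\qquad \alpha+\beta=J-(1-\kappa).
\end{align}
Define
\[
L:=\sum_Us_i(1-m_i)+\sum_Dt_lm_l',\qquad \Gamma:=L-\kappa_U\kappa_D+\alpha\beta.
\]
Then \eqref{eq:ab} can be rearranged as
\begin{align*}
(a-\kappa_U)(1-a-\kappa_D)&=V+\kappa_U\kappa_D-L-\sum_Dt_ld_l,\\
(b-\kappa_U)(1-b-\kappa_D)&=V'+\kappa_U\kappa_D-L-\sum_Us_id_i.
\end{align*}
The left sides equal $-\alpha(J-\beta)$ and $-\beta(J-\alpha)$. By \eqref{eq:nest} and the Cauchy--Schwarz inequality, the last sum in each line is at most $\delta$. Hence
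\begin{align}\label{eq:key}
V+\alpha J\le\Gamma+\delta,\qquad V'+\beta J\le\Gamma+\delta.
\end{align}

\emph{Step 2: an upper bound for $\Gamma$.} We estimate $L$ by monotonicity at indices near $j$, and by the Gaussian comparison at the others. The cutoff is chosen at the end.

List the elements of $U\cup D$ in nonincreasing order of $\sigma_{j\,\cdot}$. For $0\le r\le|U|+|D|$, call the first $r$ of them \emph{near} and the rest \emph{far}. Let $X_r$ be the sum of the near $s_i$, and $Y_r$ the sum of the near $t_l$.

For near indices, Lemma \ref{lem:moment} gives $1-m_i\le1-a=\kappa_D-\alpha$ and $m_l'\le b=\kappa_U-\beta$. For far indices we apply \eqref{eq:compmean}, to $1-m_i$ under $\pi_q$ and to $m_l'$ under $\pi_p$. We obtain
\begin{align}\label{eq:L}
L\le X_r(\kappa_D-\alpha)+Y_r(\kappa_U-\beta)+\sum_{i\in U}\sum_{l\in D}\big(s_i\mb1_{\{i\text{ far}\}}+t_l\mb1_{\{l\text{ far}\}}\big)\sigma_{il}+14R,
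\end{align}
where
\[
R:=\sum_Us_i\Big(\sum_D\sigma_{il}^2\Big)^{1/2}+\sum_Dt_l\Big(\sum_U\sigma_{il}^2\Big)^{1/2}.
\]
The Cauchy--Schwarz inequality gives $R\le2\eps^2$. Since $\sigma_{il}\le\min\{s_i,t_l\}$, we also have $R\le\kappa\delta$.

Consider the double sum in \eqref{eq:L}. If both indices are far, the summand equals $s_it_l$ by \eqref{eq:harm}. These pairs contribute $(\kappa_U-X_r)(\kappa_D-Y_r)$. If $i$ is far and $l$ is near, then $s_i\le t_l$, so $s_i\le2\sigma_{il}$ and the summand is at most $2\sigma_{il}^2$. The other mixed case is symmetric. Thus the mixed pairs contribute at most $2\eps^2$. Collecting terms,
\begin{align}\label{eq:Gammar}
\Gamma\le(\beta-X_r)(\alpha-Y_r)+30\eps^2\qquad\text{for every }r.
\end{align}
For $r=0$ there are no mixed pairs, so also
\begin{align}\label{eq:Gamma0}
\Gamma\le\alpha\beta+14\kappa\delta.
\end{align}

We now choose $r$. Suppose that $\alpha>0$ and $\beta>0$. Take the first $r$ for which $X_r\ge\beta$ or $Y_r\ge\alpha$. It exists by \eqref{eq:deficit}, and $r\ge1$. Only one of the two sums changes from $r-1$ to $r$, so $(\beta-X_r)(\alpha-Y_r)\le0$. If instead $\alpha\le0$ or $\beta\le0$, take $r=0$; then $\alpha\beta\le196\delta^2$ by \eqref{eq:deficit}. In all cases,
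\begin{align}\label{eq:Gamma}
\Gamma\le226\eps^2.
\end{align}

\emph{Step 3: proof of (i).} The left side of \eqref{eq:main} is at most $4$, so we may assume $\eps\le1$. By \eqref{eq:key} and \eqref{eq:Gamma},
\[
V+\alpha J\le227\eps,\qquad V'+\beta J\le227\eps.
\]
Since $0\le J\le1$, \eqref{eq:deficit} gives $V,V'\le241\eps$. Adding the two inequalities gives
\[
J\big(J-(1-\kappa)\big)\le454\eps.
\]
Put $J_*=(1-\kappa)_+$. If $J\ge J_*$, then $(J-J_*)^2\le J(J-(1-\kappa))\le454\eps$. If $J<J_*$, then $J_*=1-\kappa$, and
\[
(J_*-J)^2\le J_*-J=-\alpha-\beta\le28\eps.
\]
Together with \eqref{eq:three}, this proves \eqref{eq:main}.

Now suppose that $\kappa\le1$. We may assume $\delta\le1$, and we make no assumption on $\eps$. Since $J-\beta=1-\kappa+\alpha$, \eqref{eq:key} and \eqref{eq:Gamma0} give
\[
V+\alpha^2+\alpha(1-\kappa)\le15\delta.
\]
Hence $V+\alpha^2\le29\delta$, and likewise $V'+\beta^2\le29\delta$. As $J-J_*=\alpha+\beta$, \eqref{eq:three} is at most $C\delta$.

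\emph{Step 4: proof of (ii).} Take $I=\{j\}$. By monotonicity, $a-m_l\ge J-d_l$ for $l\in D$, and $m_i'-b\ge J-d_i$ for $i\in U$. Since every term in \eqref{eq:ab} is nonnegative,
\[
\frac12\ge\sum_D\min\{t_l,1\}(a-m_l)+\sum_U\min\{s_i,1\}(m_i'-b)\ge J\sum_{l\ne j}\min\{\sigma_{jl},1\}-\sum_{l\neq j}d_l.
\]
The last sum is at most $1$ by \eqref{eq:nest}. This proves (ii).
\end{proof}

\section{The transition at learning rate $1/(n\log n)$}\label{sec:transition}

\subsection{Smooth spectra}

Assume that
\begin{align}\label{eq:smooth}
\lambda_i=f(i/n),\qquad f\in C^1[0,1],\qquad f>0\text{ and }f'<0\text{ on }[0,1].
\end{align}
Put $\varrho=f^2/|f'|$. For bounded quantities $X_n(k)$ built from $\mb W(k)$, we write $X_n\rightsquigarrow c$ if
\[
\lim_{n\to\infty}\limsup_{k\to\infty}\E|X_n(k)-c|=0.
\]

\begin{theorem}[sharp transition]\label{thm:transition}
Assume (S) or (G), and \eqref{eq:smooth}. Suppose that the effective rate satisfies $\eta n\log n\to\tau\in[0,\infty]$, and let $s\in(0,1)$. The following hold for arbitrary initial values.
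\begin{enumerate}[(i)]
\item (single components) If $j/n\to s$, then
\[
(\mb w_j\cdot\mb e_j)^2\rightsquigarrow\big(1-\tau\varrho(s)\big)_+.
\]
\item (blocks) Let $\tau<\infty$. Let $I$ be intervals with $(\min I)/n\to s$ and $\log|I|/\log n\to u\in(0,1)$. Put $J_u=\big(1-(1-u)\tau\varrho(s)\big)_+$, and let $\theta_1,\dots,\theta_{|I|}$ be the principal angles between $\ran\mb P_I$ and $\ran\mb E_I$. Then
\[
\frac1{|I|}\sum_{r=1}^{|I|}\big(\cos^2\theta_r-J_u\big)^2\rightsquigarrow0,\qquad
\frac1{|I|}\sum_{j\in I}\big(|\mb E_I\mb w_j|^2-J_u\big)^2\rightsquigarrow0.
\]
\item (the whole eigenbasis) We have $\min_{1\le j\le n}(\mb w_j\cdot\mb e_j)^2\rightsquigarrow1$ if and only if $\tau=0$.
\end{enumerate}
\end{theorem}

In model (S) with $M^2=O(n)$, the sequences $\eta n\log n$ and $\eta_0n\log n$ have the same limit. The theorem then holds as stated for the actual constant learning rate $\eta_0$.

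\begin{proof}
By the mean value theorem for $1/f$,
\begin{align}\label{eq:mvt}
\sigma_{il}=\frac{\eta n\,\varrho(\zeta_{il})}{2|i-l|}\qquad\text{for some $\zeta_{il}$ between $i/n$ and $l/n$}.
\end{align}
The function $\varrho$ is continuous and positive on $[0,1]$. Constants in this proof may depend on $f$.

If $\tau=\infty$, then $\sum_{l\ne j}\min\{\sigma_{jl},1\}\ge c\min\{\eta n,1\}\log n\to\infty$. So (i) follows from Theorem \ref{thm:main}(ii).

Let $\tau<\infty$, so that $\eta n\to0$. Let $I$ be as in (ii), or let $I=\{j\}$ as in (i), with $u=0$. Fix $\chi\in(0,1)$, and consider $j\in I$ at distance at least $\chi|I|$ from the complement of $I$. Fix a small $\omega>0$. The indices with $|l-j|>\omega n$ contribute $O_\omega(\eta n)=o(1)$ to $\kappa_{j,I}$. For the other indices $|\zeta_{jl}-s|\le2\omega$ when $n$ is large, and
\[
\sum_{l\notin I,\ |l-j|\le\omega n}\frac1{2|l-j|}=\log\frac n{|I|}+O_{\chi,\omega}(1).
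\]
Letting $n\to\infty$ and then $\omega\to0$, we get, uniformly in such $j$,
\begin{align}\label{eq:kappalim}
\kappa_{j,I}\to(1-u)\tau\varrho(s).
\end{align}
For each $r$, there are at most $r$ pairs $i\le p$, $l>q$ with $l-i=r$. Hence
\begin{align}\label{eq:epslim}
\eps_{j,I}^2\le C(\eta n)^2(\chi^{-1}+\log n)\to0.
\end{align}
With $I=\{j\}$, Theorem \ref{thm:main}(i) now gives (i).

For (ii), let $\mb W_I$ be the $I\times I$ submatrix of $\mb W$. Its singular values are the $\cos\theta_r$, so
\[
\sum_r(\cos^2\theta_r-J_u)^2=\|\mb W_I\mb W_I^T-J_u\mb I\|_F^2=\sum_{j\in I}|\mb E_I\mb P_I\mb e_j-J_u\mb e_j|^2.
\]
Each term on the right is at most $1$. By \eqref{eq:main}, \eqref{eq:kappalim} and \eqref{eq:epslim}, all but at most $2\chi|I|$ of the terms tend to zero uniformly, in the sense of $\rightsquigarrow$. Letting $\chi\to0$ proves the first claim. The same sum equals $\|\mb W_I^T\mb W_I-J_u\mb I\|_F^2$, and the diagonal entries of $\mb W_I^T\mb W_I$ are the $|\mb E_I\mb w_j|^2$. This proves the second claim.

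For (iii), the condition $\tau=0$ is necessary by (i). Suppose that $\tau=0$. By \eqref{eq:mvt}, $\max_j\kappa_j\to0$ and $\bar\sigma:=\max_{i\ne l}\sigma_{il}=o(1/\log n)$. We have
\[
1-(\mb w_j\cdot\mb e_j)^2=\big(1-(\mb P_j)_{jj}\big)+(\mb P_{j-1})_{jj}.
\]
Lemma \ref{lem:rev}, \eqref{eq:comptail} and a union bound give, for every $t>0$,
\[
\limsup_{k\to\infty}\Prob\Big(1-(\mb w_j(k)\cdot\mb e_j)^2>2\kappa_j+2t\ \text{ for some }j\Big)\le10n\,e^{-t/(16\bar\sigma)}\to0.
\]
This proves (iii).
\end{proof}

\subsection{Two examples}

Theorem \ref{thm:main} also applies to spectra that do not satisfy \eqref{eq:smooth}.

First, take the power law $\lambda_i=1/i$. Then $\sigma_{il}=\eta/(2|i-l|)$, and
\[
\kappa_j=\frac\eta2\Big(\sum_{r=1}^{j-1}\frac1r+\sum_{r=1}^{n-j}\frac1r\Big),\qquad \eps_{j,\{j\}}^2\le\eta^2(1+\log n).
\]
If $\eta\log n\to\tau<\infty$ and $j=n^{v+o(1)}$ with $0\le v<1$, then
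\[
(\mb w_j\cdot\mb e_j)^2\rightsquigarrow\Big(1-\frac{\tau(1+v)}2\Big)_+.
\]
For $1<\tau<2$, such a component keeps a positive overlap exactly when $v<2/\tau-1$.

Second, as a check, take one spike: $\lambda_1=1+\omega$ with $\omega>0$, and $\lambda_2=\dots=\lambda_n=1$. Use model (S) with $M^2=n$ and $\eta_0=\tau/n$. Then $\kappa_1\to\tau(1+\omega)/(\omega(2+\tau))$ and $\eps_{1,\{1\}}^2=O(1/n)$. Hence
\[
(\mb w_1\cdot\mb e_1)^2\rightsquigarrow\Big(\frac{\omega-\tau/2}{\omega(1+\tau/2)}\Big)_+.
\]
This is the value found by Wang and Lu \cite[equation (15)]{WL} for unconditioned Gaussian data.

\section{The case of $p<n$ and the diffusion approximation}\label{sec:ext}

If \eqref{eq:SGA} is run with only $p<n$ columns, these coincide with the first $p$ columns of a full run. So Theorem \ref{thm:main} and Theorem \ref{thm:transition}(i),(ii) hold unchanged for $j\le p$ and $I\subset\{1,\dots,p\}$.

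Now consider the diffusion approximation of \cite{LL2} with isotropic noise and no additional drift:
\begin{align}\label{eq:SDE}
\dd\mb W=\mb W\mb\Sigma(\mb A,\mb W)\,\dd t+\sqrt\eta\,\mathcal P_{T_{\mb W}O(n)}\circ\dd\mb B,\qquad \mb A=\mb\Lambda.
\end{align}
Here $\mb\Sigma(\mb A,\mb W)$ is the strictly lower triangular part of $\mb W^T\mb A\mb W$ minus its strictly upper triangular part. The operator $\mathcal P_{T_{\mb W}O(n)}$ is the tangent projection, and $\mb B$ is a standard Brownian motion in $\R^{n\times n}$.

\begin{theorem}\label{thm:SDE}
For \eqref{eq:SDE}, each $\mb P_p(t)$ is a reversible diffusion with invariant measure \eqref{eq:pi}, where now $\mb H=2\mb A/\eta$. Theorems \ref{thm:main} and \ref{thm:transition} hold for \eqref{eq:SDE} as $t\to\infty$, with
\[
\sigma_{il}=\frac\eta{4|\lambda_i-\lambda_l|},\qquad \varrho=\frac1{2|f'|}.
\]
\end{theorem}

\begin{proof}
The noise has generator $\frac\eta2\Delta_{O(n)}$. The invariant fields $\mb\Omega_{il}\mb W/\sqrt2$, $i<l$, form an orthonormal frame. So on functions of $\mb P=\mb P_p$ this generator is $\frac\eta4\sum_{i<l}D_{il}^2$, with $D_{il}$ as in Lemma \ref{lem:moment}. The drift moves $\mb P$ with velocity
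\[
(\mb I-\mb P)\mb A\mb P+\mb P\mb A(\mb I-\mb P)=[[\mb A,\mb P],\mb P]=\frac12\sum_{i<l}\big(D_{il}\tr(\mb A\mb P)\big)D_{il}\mb P.
\]
Hence $\mb P_p(t)$ is a diffusion with generator
\[
F\mapsto\frac\eta4\,e^{-\tr(\mb H\mb P)}\sum_{i<l}D_{il}\big(e^{\tr(\mb H\mb P)}D_{il}F\big).
\]
This operator is symmetric in $L^2(\pi_p)$ and elliptic on a compact connected manifold. So the conclusion of Lemma \ref{lem:rev} holds. The proofs of the two theorems use only that conclusion, the nesting of the projections, the relation $\sigma_{il}=1/(2|h_i-h_l|)$, and \eqref{eq:mvt}. All of these remain valid.
\end{proof}

\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of the convergence in Lemma \ref{lem:rev}]
Let $1\le p<n$, and let $K$ be the transition kernel. Fix a radius $r>0$ with $\eta r^2<2$, taking $r=M$ in model (S). Let $g>0$ be the learning rate at this radius.

Let $\mb u_1,\dots,\mb u_p$ be an orthonormal basis of $\ran\mb P$. Consider the map that sends samples $(\mb x_1,\dots,\mb x_p)$ to the result of $p$ successive updates of $\mb P$. It is smooth near $(r\mb u_1,\dots,r\mb u_p)$, where its value is $\mb P$. Identify the tangent space at $\mb P$ with the linear maps from $\ran\mb P$ to $\ker\mb P$.

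Vary $\mb x_i$ in a direction $\mb v\in\ker\mb P$, which is tangent to the sphere of radius $r$. The $i$th update then produces the tangent vector
\[
\frac{gr}{1+gr^2}\,\mb v\mb u_i^T.
\]
A later update $l>i$ multiplies it on the right by $(\mb I+gr^2\mb u_l\mb u_l^T)^{-1}$, which leaves it unchanged. These vectors span the tangent space, so the map is a submersion at this point.

The density of $\mb x$ is bounded below on the sphere in model (S), and on a neighborhood of the sphere in model (G). The update is $O(n)$-equivariant. Hence there are $c,\rho>0$, independent of $\mb P$, such that $K^p(\mb P,\cdot)$ dominates $c$ times the uniform measure restricted to the ball of radius $\rho$ about $\mb P$.

Since $\Gr(p,n)$ is compact and connected, chaining such balls gives $N$ and $c'>0$ with $K^N(\mb P,\dd\mb P')\ge c'\,\dd\mb P'$ for all $\mb P$. This is Doeblin's condition. So the chain converges in total variation to its unique invariant measure $\pi_p$.
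\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
Let $\nu_0=\gamma(\,\cdot\mid Q<1)$ and $w=(1-Q)^{-1/2}$. By (F3), applied to Euclidean balls and $\{Q<1\}$, the variable $|\mb z|^2$ is stochastically smaller under $\nu_0$ than under $\gamma$. H\"older's inequality therefore gives
\[
\E_\nu\varphi=\frac{\E_{\nu_0}[\varphi w]}{\E_{\nu_0}w}\le\big(\E_\gamma\varphi^4\big)^{1/4}\,\frac{\|w\|_{L^{4/3}(\nu_0)}}{\|w\|_{L^1(\nu_0)}}.
\]
It remains to bound the last ratio by $5$.

Put $G=-\log Q$ and $S(t)=\nu_0(G>t)$ for $t\ge0$. We first show that $S$ is log-concave; this is an elementary case of the (B) theorem of \cite{CFM}. Under $\gamma$, the variable $Q$ has the law of $\sum_lc_le^{y_l}$. Here $c_l>0$, and the $y_l$ are independent with log-concave density proportional to $\exp(y/2-e^y/2)$. The set $\{(\mb y,t):\sum_lc_le^{y_l+t}<1\}$ is convex, so $S$ is log-concave by (F2).

The function $S$ is continuous and decreases from $1$ to $0$. Choose $t_0$ with $S(t_0)=e^{-1}$. By log-concavity, $S(t)\ge e^{-t/t_0}$ on $[0,t_0]$. Thus $\nu_0(G\le t)\le t/t_0$ for all $t>0$, and
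\[
\E_{\nu_0}G^{-2/3}\le\frac1{t_0}\int_0^{t_0}t^{-2/3}\,\dd t=3t_0^{-2/3}.
\]
Since $w^2=(1-e^{-G})^{-1}$, we have $\max\{1,G^{-1/2}\}\le w\le1+G^{-1/2}$. Consequently,
\[
\|w\|_{L^{4/3}(\nu_0)}\le1+3^{3/4}t_0^{-1/2},\qquad \|w\|_{L^1(\nu_0)}\ge\max\big\{1,(1-e^{-1})t_0^{-1/2}\big\}.
\]
The ratio is at most $1+3^{3/4}/(1-e^{-1})<5$.
\end{proof}

\end{document}
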